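# One false negative is enough: a dichotomy for the initialization of the spike-and-slab Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which initial models make the George–McCulloch Gibbs sampler mix quickly in linear regression with an $n\times p$ Gaussian design, an $s$-sparse signal, a diffuse slab and polynomially small noise. The posterior distribution then concentrates on the true model. From a fixed initial model with no false negative and at most $(1-\varepsilon)n$ variables, the sampler mixes in polynomial time. From a model with fewer than $n$ variables and at least one false negative, in particular from the empty model, it needs $(p/n)^{(1-\varepsilon)s}$ iterations. From a model with at least $(1+\varepsilon)n$ variables it needs $(p/n)^{\Omega(s)}$ iterations. The lower bounds hold even when $n$ is far above the sample size needed by the lasso. The bound from the empty model also holds for the collapsed single-site samplers.

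## 1. Introduction

A Markov chain may owe a tiny spectral gap to local modes that carry almost no probability. If the initial distribution has a moderate density with respect to the target, such modes are rarely visited. Atchadé [2] made this precise through the notion of approximate spectral gap. In practice, however, chains are often started at a convenient fixed point, where that density is enormous. One then needs to know whether the small modes are merely present, or whether the chain actually runs into them.

We study this question for the main example of [2], the Gibbs sampler of George and McCulloch [12] for variable selection with $n$ observations and $p$ regressors. The mixing time bound of [2] requires an initial model without false negatives, and it is exponential in the number of false positives. Three questions are left open there:

- Can false negatives destroy polynomial mixing?
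- Can the empty initial model lead to an exponential mixing time?
- What is the true dependence on the number of false positives?

We answer them for Gaussian designs with low noise (Theorem 5). The first two answers are yes, and one false negative suffices. For the third, there is a sharp threshold when the size of the initial model crosses $n$.

The mechanism has three stages. A missing variable leaves a large residual, and the sampler responds by selecting all $p$ variables. It then discards variables almost at random, true ones included, until about $n$ remain. Finally it is confined to models of size about $n$ that interpolate the data, and it cannot leave them before it has collected nearly all the true variables by chance.

The closest negative result is due to Yang, Wainwright and Jordan [20]. They give an example in which the posterior concentrates but a Metropolis–Hastings chain has an exponential *worst-case* mixing time. They prove rapid mixing after truncating the model size, as do Zhou et al. [21] for an informed sampler. The warm-start approach of [2] is developed further in [5, 13]. For chains on supports of a fixed size $s$, bottlenecks are known when $n$ is below order $s\log(p/s)$, while local methods succeed above that order [7, 11]. Purpose-built polynomial-time samplers, valid at every noise level under a Bayesian data model, are given in [14, 15]. Failure from natural starting points has been proved for planted cliques [6] and for some nonlinear regression models with Gaussian priors [3]. We know of no earlier superpolynomial lower bound for the standard variable selection samplers, from their usual starting points, with a Gaussian design and $n\gg s\log p$.

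Section 2 recalls a bound on exit times. Section 3 shows that interpolating models trap local Markov kernels (Theorem 4). Section 4 contains the main results, Theorems 5 and 6. The proofs are in Section 5.

## 2. Exit times of Markov chains

Let $K$ be a Markov kernel on a finite set $\Delta$, with a finite invariant measure $M$. For a measure $\nu$ on $\Delta$, we write $\mathbb P_\nu=\sum_\delta\nu(\delta)\mathbb P_\delta$, where $\mathbb P_\delta$ is the law of the chain $(\delta_t)$ started at $\delta$. We use the following form of the standard bottleneck argument [16, Chapter 7].

**Lemma 1.** *Suppose that $\nu\le BM$ for a constant $B$. Let $\mathcal R\subseteq\Delta$ and $\mathcal F\subseteq\Delta^2$ be such that every path from the support of $\nu$ to $\mathcal R^c$ uses a transition in $\mathcal F$. Then*
$$\mathbb P_\nu(\delta_t\notin\mathcal R\text{ for some }t\le T)\le TB\sum_{(\delta,\delta')\in\mathcal F}M(\delta)K(\delta,\delta').$$

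*Proof.* By invariance, $\nu K^t\le BM$ for all $t$. Take a union bound over the first $T$ transitions. $\square$

The measure $M$ need not be normalized. We will scale it so that a typical model of size $n$ has mass about one, and apply the lemma at the time when the chain reaches such models.

## 3. Local Markov kernels on interpolating models

A model is a subset $\delta$ of $[p]=\{1,\dots,p\}$, and $\Delta$ is the set of models. Under the prior, each $j$ belongs to $\delta$ independently with probability $\mathsf q$. Given $\delta$, the coefficient vector $\theta$ has law $\mu_\delta=\mathbf N(0,D_\delta)$. Here $D_\delta$ is diagonal, with entries $\tau^2$ on $\delta$ and $\gamma$ off $\delta$ (so $\tau^2=1/\rho$ in the notation of [2]). The likelihood is that of $z\sim\mathbf N(X\theta,\sigma^2I_n)$, with $\sigma>0$ known.

Let $\lambda=\mathsf q/(1-\mathsf q)$, and let $\varphi_v$ be the density of $\mathbf N(0,vI)$ in the dimension of its argument. The posterior $\Pi$ is proportional to
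$$M(\delta,d\theta)=(2\pi\tau^2)^{n/2}\sqrt{n!}\;\lambda^{|\delta|-n}\,\varphi_{\sigma^2}(z-X\theta)\,\mu_\delta(d\theta).\tag{3.1}$$
With $L_\delta=\sigma^2I_n+XD_\delta X'$ and $Q_\delta=z'L_\delta^{-1}z$, its marginal on $\Delta$ is
$$M(\delta)=\sqrt{n!}\;\lambda^{|\delta|-n}\det(L_\delta/\tau^2)^{-1/2}e^{-Q_\delta/2}.\tag{3.2}$$

We fix constants $u>0$ and $a\ge2$, and make the following assumptions.

**H1.** *The response is $z=X\theta_\star+\sigma\xi$, where the entries of $X\in\mathbb R^{n\times p}$ and $\xi\in\mathbb R^n$ are independent standard normal variables. The vector $\theta_\star$ is non-random. Its support $\delta_\star$ has size $s$, and $|\theta_{\star j}|\ge1$ on $\delta_\star$. Moreover $(\log p)^3\le s\le n/4$ and $p\ge4n$.*

**H2.** *The prior satisfies $\lambda=p^{-(u+1)}$, $\;n\|\theta_\star\|^2\le\tau^2\le p^a$ and $0\le\gamma\le\sigma^2/p$.*

**H3.** *The noise satisfies $\sigma\le p^{-A}$, for a constant $A$ specified in each statement.*

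**Remark 2.** The bound $|\theta_{\star j}|\ge1$ fixes the units. One may equally take $\sigma=1$ and a polynomially strong signal. The choice of $\lambda$ is that of [2], where the simulations also use a Gaussian design and $\gamma$ of order $\sigma^2/p$. Slab variances that grow polynomially in $p$ are common in the theory of selection consistency [18, 20]. An admissible example is $\theta_\star\in\{0,\pm1\}^p$, $\tau=p$, $\sigma=p^{-A}$ and $\gamma=\sigma^2/(10p)$.

All limits are taken as $p\to\infty$, uniformly over the admissible parameters. "With high probability" means with probability tending to one. We write $\mathsf{FN}(\delta)=|\delta_\star\setminus\delta|$ for the number of false negatives.

**Lemma 3.** *Assume H1–H3 with $A$ large enough in terms of $(u,a)$. Then $\Pi(\delta_\star)\to1$ in probability.*

*Proof.* See Section 5.2. $\square$

To describe the trap, fix $c_0\in(0,1/8]$ and set
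$$\Lambda=s\log(p/n),\qquad k=\Big\lfloor\frac{c_0\Lambda}{\log p}\Big\rfloor,\qquad N_0=\binom{p-s}{n-s}.$$
Thus $N_0$ counts the models of size $n$ that contain $\delta_\star$. For large $p$,
$$c_0(\log p)^2\le k\le c_0s,\qquad p^k\le e^{c_0\Lambda},\qquad e^{\Lambda}\le\frac{\binom pn}{N_0}=\prod_{i=0}^{s-1}\frac{p-i}{n-i}\le e^{2\Lambda}.\tag{3.3}$$
The trap is the set
$$\mathcal R=\{\delta:\ |\delta|\ge n-6k,\ \mathsf{FN}(\delta)\ge1\}.$$
A move $\delta\to\delta'$ is *long* if $|\delta\setminus\delta'|>k$ or $|\delta'\setminus\delta|>k$. For $\gamma>0$ we define the Gibbs kernel
$$K_G(\delta,\delta')=\int\Pi(d\theta\mid\delta)\,\Pi(\delta'\mid\theta).$$

**Theorem 4.** *Assume H1–H3 with $A\ge32/c_0$. There is a constant $C$, depending only on $(u,a)$, such that the following holds with high probability. Let $K$ be either $K_G$ or any $\Pi$-invariant kernel on $\Delta$ that makes no long moves. Let $\nu\le BM$ be any measure supported on $\{\delta\in\mathcal R:|\delta|\ge n\}$. Then for all $T$,*
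$$\mathbb P_\nu(\delta_t\notin\mathcal R\text{ for some }t\le T)\le TB\,p^{Ck}N_0.$$

*Proof.* See Section 5.3. $\square$

If $\nu$ is spread over the models of size about $n$, one expects $B\approx\binom pn^{-1}$. By (3.3), the chain then remains in $\mathcal R$ for about $e^\Lambda=(p/n)^s$ steps.

## 4. Analysis of the Gibbs sampler

For $\gamma>0$ the law $\Pi(\cdot\mid\delta)$ is Gaussian. Under $\Pi(\cdot\mid\theta)$, each $j$ is left out of the model independently with probability $g(\theta_j)$, where
$$g(x)=\Big[1+\beta\exp\big\{(\gamma^{-1}-\tau^{-2})x^2/2\big\}\Big]^{-1},\qquad\beta=\lambda\sqrt\gamma/\tau.\tag{4.1}$$

**Algorithm 1.** Choose $\delta_0\in\Delta$. For $t\ge1$, draw $\theta^{(t)}\sim\Pi(\cdot\mid\delta_{t-1})$ and then $\delta_t\sim\Pi(\cdot\mid\theta^{(t)})$.

The sequence $(\delta_t)$ has kernel $K_G$. The lazy sampler of [2] is a binomial time change of this one. Let $\mathsf{TV}(t)\in[0,1]$ be the total variation distance between the law of $\theta^{(t)}$ given the data and the posterior law of $\theta$.

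**Theorem 5.** *For every $\varepsilon\in(0,1/2)$ there are constants $A$ and $C$, depending only on $(u,a,\varepsilon)$, with the following property. Assume H1–H3 and $\gamma\ge p^{-a}\sigma^2$, and run Algorithm 1 from a non-random model $\delta_0$.*

1. *If $\mathsf{FN}(\delta_0)=0$ and $|\delta_0|\le(1-\varepsilon)n$, then $\sup_{t\ge p^C}\mathsf{TV}(t)\to0$ in probability. If also $\gamma\ge\varepsilon\sigma^2/n$, then $p^C$ can be replaced by $2$.*

2. *Suppose that $\mathsf{FN}(\delta_0)\ge1$ and $|\delta_0|<n$, or that $\delta_0=[p]$. Let $T=(p/n)^{(1-\varepsilon)s}$. With high probability, $|\delta_t|\ge n-s$ for all $1\le t\le T$. Moreover $\min_{1\le t\le T}\mathsf{TV}(t)\to1$ in probability.*

3. *If $|\delta_0|\ge(1+\varepsilon)n$, the conclusions of part 2 hold with $T=(p/n)^{\varepsilon s/10}$.*

*Proof.* See Sections 5.4 and 5.5. $\square$

Integrating out $\theta$ does not remove the trap. The next result includes the point-mass spike $\gamma=0$.

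**Algorithm 2.** At each step choose $j\in[p]$ uniformly. Update the membership of $j$ in $\delta$, either by a draw from its conditional law under the marginal of $\Pi$ on $\Delta$, or by a Metropolis flip for that marginal.

**Theorem 6.** *Let $\varepsilon\in(0,1/2)$, and assume H1–H3 with $A$ large enough in terms of $(u,a,\varepsilon)$. Consider either of the following chains:*

1. *Algorithm 2, started from the empty model;*
2. *any $\Pi$-invariant chain on $\Delta$ that changes at most $\log p$ variables per step, started from a uniformly random model of size $n$.*

*With high probability, the chain visits no model containing $\delta_\star$ during its first $(p/n)^{(1-\varepsilon)s}$ steps.*

*Proof.* See Section 5.6. $\square$

### 4.1. Discussion

Theorem 5 classifies all initial models that are chosen independently of the data and whose size lies outside the window $(1\pm\varepsilon)n$. For instance, take $p=10n$ and $\gamma=\sigma^2/(10p)$. From the true model plus $0.7n$ false positives, the sampler mixes in two iterations. From the true model minus one variable, it needs at least $10^{0.99s}$ iterations. This holds even for $s=(\log p)^3$, where the lasso finds $\delta_\star$ with ease.

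For $\sigma=p^{-A}$, the lower bounds are not explained by the small probability of an individual move. By (5.11) below, the chain reaches the trap in polynomial time. The bound on the time it then spends there is essentially the number of random models of size $n$ that one must draw before one contains $\delta_\star$. This is the cost of blind search by information sets [19].

The pattern agrees with Table 1 of [2]. There, two false negatives prevent convergence within the allotted time, and the sampler slows abruptly when the false positives reach $p/10$, which equals $n$. Those experiments have a moderate signal-to-noise ratio, so they are not covered by our theorems. Our constant $A$ is large and has not been optimized. We make no claim about moderate noise, unknown $\sigma$ or slabs narrower than H2 allows. Initial sizes within $(1\pm\varepsilon)n$ are covered only as far as part 2 goes.

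## 5. Proofs

The positive constants $c,C$ may change from line to line. They depend only on $(u,a)$, and in Section 5.5 also on $\varepsilon$. They never depend on $c_0$ or $A$. We choose $c_0$ small, then $A$ large, and then let $p\to\infty$. The Gaussian estimates that we use are collected in Lemma 10 in the appendix.

### 5.1. Some preliminary calculations

Let $X_\delta$ be the submatrix with columns $X_j$, $j\in\delta$, and let $G_\delta=X_\delta X_\delta'$. Let $P_\delta^\perp$ be the projection onto the orthogonal complement of these columns. We write $s_{\min}$ for the least singular value. The event
$$\mathcal G=\Big\{\|X\|\le3\sqrt p,\ \ \max_j\|X_j\|^2\le2n,\ \ \|\xi\|^2\le2n\Big\}$$
has high probability, and on it
$$\sigma^2I+\tau^2G_\delta\preceq L_\delta\preceq10\sigma^2I+\tau^2G_\delta,\qquad L_\delta^{-1}\succeq\frac{P_\delta^\perp}{10\sigma^2}.\tag{5.1}$$
We also use the ridge regression identity
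$$Q_\delta=\min_\theta\Phi_\delta(\theta),\qquad\Phi_\delta(\theta)=\sigma^{-2}\|z-X\theta\|^2+\theta'D_\delta^{-1}\theta.\tag{5.2}$$
If $\gamma=0$, the minimum is over $\theta$ supported on $\delta$. Taking $\theta=\theta_\star$ shows that $Q_\delta\le3n$ on $\mathcal G$ whenever $\delta\supseteq\delta_\star$.

**One coordinate.** Given $\delta$ and $j$, let
$$R_j=\big(L_\delta-(D_\delta)_{jj}X_jX_j'\big)^{-1},\qquad\alpha_j=X_j'R_jX_j,\qquad y_j=X_j'R_jz.$$
The matrix $R_j$ depends neither on $X_j$ nor on whether $j\in\delta$. On $\mathcal G$ we have $\alpha_j\le2n/\sigma^2$ and $\gamma\alpha_j\le1$. After the other coordinates are integrated out, the likelihood of $\theta_j=x$ is proportional to $\psi_j(x)=\exp(y_jx-\alpha_jx^2/2)$.

For $\gamma>0$ we have $\Pi(\cdot\mid\delta)=\mathbf N(\bar\theta,V)$, where
$$V=(\sigma^{-2}X'X+D_\delta^{-1})^{-1}=D_\delta-D_\delta X'L_\delta^{-1}XD_\delta$$
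and $\bar\theta=\sigma^{-2}VX'z$ is the minimizer in (5.2). The marginal variances and means are
$$v_j=V_{jj}=\big((D_\delta)_{jj}^{-1}+\alpha_j\big)^{-1},\qquad\bar\theta_j=v_jy_j.\tag{5.3}$$

**Large models.** Fix a non-random $\delta$ with $|\delta|\ge n$. Then $z=X_\delta\theta_{\star\delta}+\varsigma\zeta$, where $\zeta\sim\mathbf N(0,I_n)$ is independent of $X_\delta$ and $\varsigma^2\le2\|\theta_\star\|^2$. Since $X_\delta'G_\delta^{-1}X_\delta$ is a projection, H2 gives
$$z'G_\delta^{-1}z\le\frac{2\tau^2}{n}\big(1+2\zeta'G_\delta^{-1}\zeta\big).\tag{5.4}$$

**Accurate pairs.** Put $\eta=\sigma^{1/4}$. Call $(\delta,\theta)$ *accurate* if $\|z-X\theta\|\le\eta^3$ and $|\theta_j|\le\eta^3$ for all $j\notin\delta$. By (3.1) and the Gaussian tail bound, for any data and any $A\ge8$,
$$M(\text{inaccurate pairs})\le(\tau/\sigma)^n\sqrt{n!}\,\lambda^{-n}(1+\lambda)^p(1+2p)\,e^{-1/(2\sqrt\sigma)}\le1.\tag{5.5}$$
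The last step holds for large $p$ because the factor in front of the exponential is at most $\sigma^{-Cp}$.

### 5.2. Proof of Lemma 3

On $\mathcal G$, (3.2), (5.1) and $Q_{\delta_\star}\le3n$ give $M(\delta_\star)\ge\sigma^{-(n-s)}p^{-Cn}$.

An accurate pair with $\mathsf{FN}(\delta)\ge1$ has $\|\theta-\theta_\star\|\ge1/2$. For any such $\theta$,
$$\mathbb E\,\varphi_{\sigma^2}(z-X\theta)=\big(2\pi(2\sigma^2+\|\theta-\theta_\star\|^2)\big)^{-n/2}\le1.$$
With (5.5), this gives $\mathbb E\,M(\mathsf{FN}\ge1)\le p^{Cn}$. Since $n-s\ge3n/4$, this mass is negligible compared with $M(\delta_\star)$ when $A$ is large.

Now let $\delta=\delta_\star\cup F$, with $F$ disjoint from $\delta_\star$ and $f=|F|\ge1$. Put $f'=\min(f,\lfloor n/4\rfloor)$. By Lemma 10(iii) and a union bound, with high probability $s_{\min}(X_S)\ge p^{-2}$ for all $S$ with $|S|\le n/2$. Choose $F'\subseteq F$ of size $f'$. By (5.1),
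$$\frac{\det L_\delta}{\det L_{\delta_\star}}\ge\det\Big(\frac{\tau^2-\gamma}{10\sigma^2}X_{F'}'P^\perp_{\delta_\star}X_{F'}\Big)\ge(\sigma p^C)^{-2f'}.$$

The matrix $\Gamma=L_{\delta_\star}^{-1}-L_\delta^{-1}$ has rank at most $f$, and $0\preceq\Gamma\preceq L_{\delta_\star}^{-1}\preceq\sigma^{-2}I$. Identity (5.2) with $X\theta_\star$ in place of $z$ gives $\theta_\star'X'\Gamma X\theta_\star\le1$. Hence $Q_{\delta_\star}-Q_\delta\le2+2\sigma^2\xi'\Gamma\xi$. Given $X$, the variable $\sigma^2\xi'\Gamma\xi$ is stochastically dominated by $\chi^2_f$.

By Lemma 10(iv), a union bound over $F$ and $Q_{\delta_\star}\le3n$, with high probability $Q_{\delta_\star}-Q_\delta\le Cf'\log p$ for all $F$. Therefore
$$\sum_{\delta\supsetneq\delta_\star}\frac{M(\delta)}{M(\delta_\star)}\le\sum_{F\ne\emptyset}\lambda^f(\sigma p^C)^{f'}\le\sigma p^C(1+\lambda)^p\to0.\qquad\square$$

### 5.3. Proof of Theorem 4

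We begin with a first-moment bound.

**Lemma 7.** *Let $i\in\delta_\star$ and $J\subseteq\delta\setminus\{i\}$, with $|J|=n-8k$. Let $\Theta\subseteq\{\theta:|\theta_i|\le1/2\}$ be a non-random set defined by the coordinates outside $J$. Let $E$ be an event determined by the columns $X_j$, $j\ne i$. Then*
$$\mathbb E\big[\mathbf 1_EM(\delta,\Theta)\big]\le p^{Ck}\lambda^{|\delta|-n}\mu_\delta(\Theta)\,\mathbb P(E)^{1/2}.$$

*Proof.* Fix the coordinates of $\theta\in\Theta$ outside $J$, and write
$$z-X\theta=y-X_J\theta_J+(\theta_{\star i}-\theta_i)X_i,$$
where $y$ involves neither $X_i$ nor $\theta_J$. Averaging $\varphi_{\sigma^2}(z-X\theta)$ over $X_i$ gives $\varphi_v(y-X_J\theta_J)$, with $v=\sigma^2+(\theta_{\star i}-\theta_i)^2\ge1/4$.

The prior density of $\theta_J$ is at most $(2\pi\tau^2)^{-|J|/2}$, and
$$\int\varphi_v(y-X_Jx)\,dx\le(2\pi v)^{-4k}\det(X_J'X_J)^{-1/2}\le\det(X_J'X_J)^{-1/2}.$$
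The expectation in the lemma is therefore at most
$$(2\pi\tau^2)^{4k}\sqrt{n!}\,\lambda^{|\delta|-n}\mu_\delta(\Theta)\,\mathbb E\big[\mathbf 1_E\det(X_J'X_J)^{-1/2}\big].$$
By Lemma 10(ii), $\mathbb E\det(X_J'X_J)^{-1}=(8k-2)!/(n-2)!$. The Cauchy–Schwarz inequality finishes the proof. $\square$

We need three definitions.

- A pair $(\delta,\theta)$ is *slack* if $|\theta_j|\le2\eta$ for at least $k$ indices $j\in\delta$.
- A *witness* for $\delta$ is a vector $\theta$ such that $(\delta,\theta)$ is accurate and not slack.
- A model $\delta$ with $|\delta|\le n-3k$ is *rigid* if $s_{\min}(X_{\delta\cup F})\ge\eta$ for all $F$ with $|F|\le2k$.

Let $\mathcal B$ be the union of
$$\begin{aligned}
\mathcal B_1&=\{\delta\in\mathcal R:\ \mathsf{FN}(\delta)\le2k\},\\
\mathcal B_2&=\{\delta\in\mathcal R:\ \delta\text{ has no witness}\},\\
\mathcal B_3&=\{\delta\in\mathcal R:\ \mathsf{FN}(\delta)>2k,\ |\delta|\le n-3k,\ \delta\text{ is not rigid}\}.
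\end{aligned}$$
Let $\mathcal F$ consist of all transitions from $\mathcal B$ and all long moves from $\mathcal R$.

**Step 1: on $\mathcal G$, every exit from $\mathcal R$ uses $\mathcal F$.** The idea is that large coefficients freeze, much as variables do in random constraint satisfaction problems [1].

Suppose that a path starts in $\mathcal R$ with $|\delta_0|\ge n$, first leaves $\mathcal R$ at time $t_1$, and avoids $\mathcal F$ until then. Since $\delta_{t_1-1}\notin\mathcal B_1$, we have $\mathsf{FN}(\delta_{t_1})>k$. Hence $|\delta_{t_1}|<n-6k$.

Let $t_0$ be the first time at which $|\delta_t|\le n-3k$. Then $|\delta_{t_0}|>n-4k$, so $t_0<t_1$. The model $\delta_{t_0}$ is rigid and has a witness $\theta$. Put $I=\{j\in\delta_{t_0}:|\theta_j|>\eta\}$. We claim that
$$I\subseteq\delta_t\quad\text{and}\quad|\delta_t\setminus I|<k\qquad(t_0\le t<t_1).\tag{5.6}$$

This holds at $t_0$. Suppose that it holds at $t$, and that $t+1<t_1$. Then $|\delta_{t+1}\setminus\delta_{t_0}|\le2k$. Take a witness $\tilde\theta$ for $\delta_{t+1}$, and define
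$$h_j=\tilde\theta_j\mathbf 1_{\{j\in\delta_{t+1}\}}-\theta_j\mathbf 1_{\{j\in\delta_{t_0}\}}.$$
Accuracy and $\|X\|\le3\sqrt p$ give $\|Xh\|\le8p\eta^3$. Rigidity then gives $\|h\|\le8p\eta^2<\eta$. It follows that $I\subseteq\delta_{t+1}$, and that $|\tilde\theta_j|\le2\eta$ on $\delta_{t+1}\setminus I$. As $\tilde\theta$ is a witness, the latter set has fewer than $k$ elements. This proves (5.6).

Consequently $|\delta_{t_1}|\ge|I|-k>n-6k$, a contradiction.

**Step 2: the mass of $\mathcal B$.** Since $p\lambda\le1/2$, sums over model sizes are dominated by their first term. With (3.3), this gives
$$\sum_{|\delta|\ge n-6k}\lambda^{|\delta|-n}\le2\lambda^{-6k}\binom pn\le p^{Ck}e^{2\Lambda}N_0.\tag{5.7}$$
In the same way,
$$\sum_{\delta\in\mathcal B_1}\lambda^{|\delta|-n}\le2\lambda^{-6k}\sum_{i=1}^{2k}\binom si\binom{p-s}{n-6k-s+i}\le p^{Ck}N_0.$$
If $(\delta,\theta)$ is accurate and $i\in\delta_\star\setminus\delta$, then $|\theta_i|\le1/2$. Lemma 7 and (5.5) therefore give $\mathbb EM(\mathcal B_1)\le p^{Ck}N_0$.

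Let $\mathcal N$ be the set of slack pairs with $|\delta|\ge n-6k$ and $\min_{i\in\delta_\star}|\theta_i|\le1/2$. Take a union over $i$ and over the $k$ small coordinates in $\delta$, and choose $J$ disjoint from these indices. Each small coordinate contributes a factor of at most $2\eta$ to $\mu_\delta(\Theta)$. Lemma 7 and (5.7) give
$$\mathbb EM(\mathcal N)\le p^{Ck}\eta^ke^{2\Lambda}N_0.$$
Every accurate pair with $\delta\in\mathcal B_2$ lies in $\mathcal N$, so $M(\mathcal B_2)\le1+M(\mathcal N)$.

For $\mathcal B_3$, take a union over the at most $(p+1)^{2k}$ sets $F$. The set $\delta\cup F$ misses some $i\in\delta_\star$ and has size at most $n-k$. By Lemma 10(iii), the event $E=\{s_{\min}(X_{\delta\cup F})<\eta\}$ has probability at most $p(\eta\sqrt p)^k$. Lemma 7, (5.5) and (5.7) give
$$\mathbb EM(\mathcal B_3)\le1+p^{Ck}\eta^{k/2}e^{2\Lambda}N_0.$$

Now $k\log p\ge c_0\Lambda/2$ and $A\ge32/c_0$, so $\eta^{k/2}\le p^{-Ak/8}\le e^{-2\Lambda}$. By Markov's inequality, with high probability
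$$M(\mathcal B)+M(\mathcal N)\le p^{Ck}N_0.\tag{5.8}$$

**Step 3: long moves of $K_G$.** The measure $M(\delta,d\theta)\Pi(\delta'\mid\theta)$ on triples is symmetric in $(\delta,\delta')$. Consider a long move from $\delta\in\mathcal R$ in which both $(\delta,\theta)$ and $(\delta',\theta)$ are accurate. Then $|\theta_j|\le\eta^3$ on $\delta_\star\setminus\delta$ and on the symmetric difference of $\delta$ and $\delta'$.

If $|\delta\setminus\delta'|>k$, then $(\delta,\theta)\in\mathcal N$. Otherwise $|\delta'\setminus\delta|>k$ and $|\delta'|\ge|\delta|$, so $(\delta',\theta)\in\mathcal N$. The sum of $M(\delta)K_G(\delta,\delta')$ over long moves from $\mathcal R$ is thus at most $2+2M(\mathcal N)$.

The theorem now follows from Step 1, (5.8) and Lemma 1. $\square$

### 5.4. Proof of Theorem 5, parts 2 and 3

We first record some properties of $g$. Let $\ell=\log(1/\beta)$. Then $\log(1/\sigma)\le\ell\le C\log(1/\sigma)$, so $\gamma\ell=o(\sigma)$. By (4.1),
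$$1-g(x)\le e^{-\ell/2}\ \text{ if }x^2\le\gamma\ell,\qquad g(x)\le e^{-x^2/(8\gamma)}\ \text{ if }x^2\ge8\gamma\ell.$$
With $\omega=\int g(x)\,dx$, it follows that
$$\sqrt\gamma\le\omega\le\sqrt\sigma,\qquad\int x^2g(x)\,dx\le\sigma\omega.\tag{5.9}$$

Call an iteration $\delta\to\theta\to\delta'$ *ordinary* if, for every $j$,
$$(\theta_j-\bar\theta_j)^2\le v_j\ell/4,\qquad j\in\delta'\Rightarrow\theta_j^2\ge\gamma\ell,\qquad j\notin\delta'\Rightarrow\theta_j^2\le8\gamma\ell.$$
For any data and any $\delta$, an iteration is ordinary with probability at least $1-3p\sigma^{1/8}$.

**Step 1: a false negative sends the chain to the full model.**

**Lemma 8.** *Assume H1–H3. Let $\delta$ be non-random, with $|\delta|<n$ and $\mathsf{FN}(\delta)\ge1$. Then*
$$\mathbb P\big(\mathcal G\cap\{\min\nolimits_j|y_j|<p^{-C}\sigma^{-2}\}\big)\le Cp^{-2}.$$

*Proof.* Condition on everything except $X_j$, and let $z_{(j)}=z-\theta_{\star j}X_j$. Then
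$$y_j=\theta_{\star j}X_j'R_jX_j+X_j'R_jz_{(j)}$$
is a polynomial of degree at most two in $X_j$. Its even and odd parts are orthogonal, so its second moment is at least
$$W_j^2=\theta_{\star j}^2(\operatorname{tr}R_j)^2+\|R_jz_{(j)}\|^2.$$
By Lemma 10(v), $|y_j|\ge p^{-6}W_j$ for all $j$, except with probability $Cp^{-2}$.

On $\mathcal G$ we have $R_j\succeq L_\delta^{-1}\succeq P_\delta^\perp/(10\sigma^2)$, and $P_\delta^\perp\ne0$. For $j\in\delta_\star$ this gives $W_j\ge1/(10\sigma^2)$. For $j\notin\delta_\star$ it gives
$$W_j=\|R_jz\|\ge\frac{z'R_jz}{\|z\|}\ge\frac{\|P_\delta^\perp z\|^2}{10\sigma^2\|z\|}.$$
Here $\|z\|\le p^C$ on $\mathcal G$. Since $\mathsf{FN}(\delta)\ge1$, given $X_\delta$ the vector $P_\delta^\perp z$ is Gaussian with covariance at least $P_\delta^\perp$. Its norm exceeds $p^{-2}$ except with probability $p^{-2}$. $\square$

Apply the lemma to an initial model with $|\delta_0|<n$ and $\mathsf{FN}(\delta_0)\ge1$. By (5.3), $v_j\ge\gamma/2\ge p^{-a}\sigma^2/2$. Hence $|\bar\theta_j|\ge p^{-C}$ and $v_j/\bar\theta_j^2\le p^C\sigma^2$ for all $j$. By Chebyshev's inequality, with high probability every coordinate of $\theta^{(1)}$ has square at least $p^{-C}>8\gamma\ell$. If the iteration is ordinary, then $\delta_1=[p]$.

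It remains to treat initial models with $|\delta_0|\ge(1+\varepsilon)n$, which include $[p]$.

**Step 2: one move from a large model.** Let $|\delta|=m=n+w$, with $w\ge k$. Call $\delta$ *regular* if, for all $i,j\in\delta$,
$$G_{\delta\setminus\{i,j\}}\succeq p^{-2}I,\qquad X_j'G_{\delta\setminus j}^{-1}X_j\le\frac{4n}w,\qquad z'G_\delta^{-1}z\le\frac{16\tau^2m}{nw}.$$
By Lemma 10(ii)–(iv), (5.4) and $k\ge c_0(\log p)^2$, a fixed $\delta$ is regular with probability at least $1-e^{-ck}$.

Define $d(\delta)=(w!/m!)\det G_\delta$. Lemma 10(ii) gives
$$\mathbb E\,d(\delta)=1,\qquad\mathbb E\,d(\delta)^{-1}=\frac{m(m-1)}{w(w-1)}\le p^2.\tag{5.10}$$

**Lemma 9.** *On $\mathcal G$, let $\delta$ be regular. Let $\delta'$ be the first model different from $\delta$ visited by the chain started at $\delta$. Put $\epsilon_w=C\big(w^{-2}+(nw)^{-1}+p^{-2}\big)$. Given the data,*
$$\mathbb P(\delta'=\delta\setminus j)\le\frac{e^{\epsilon_w}}{m}\sqrt{\frac{d(\delta)}{d(\delta\setminus j)}}\qquad(j\in\delta).$$
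*The probability that $\delta'$ is not of this form is at most $C(p^{-u}+p^{-1})/m$.*

*Proof.* Let $e_j$ be the probability that one iteration changes the membership of $j$, and let $r=\omega/(\tau\sqrt{2\pi})$.

*Deletions, upper bound.* For $j\in\delta$ we have $R_j\preceq(\tau^2G_{\delta\setminus j})^{-1}$. By (5.3),
$$\frac{v_j}{\tau^2}\ge\frac1{1+X_j'G_{\delta\setminus j}^{-1}X_j}=\frac{\det G_{\delta\setminus j}}{\det G_\delta}\ge\frac w{4m}.$$
Therefore
$$e_j=\mathbb E\,g(\theta_j)\le\frac\omega{\sqrt{2\pi v_j}}\le r\sqrt{\frac mw}\sqrt{\frac{d(\delta)}{d(\delta\setminus j)}}.$$

*Deletions, lower bound.* Jensen's inequality for the symmetric density $g/\omega$, together with (5.9), gives
$$e_j\ge\frac\omega{\sqrt{2\pi v_j}}\exp\Big(-\frac{\bar\theta_j^2+\sigma}{2v_j}\Big).$$
By (5.1) and (5.2), $\sum_{j\in\delta}\bar\theta_j^2\le\tau^2Q_\delta\le z'G_\delta^{-1}z$. Hence
$$\frac1m\sum_{j\in\delta}\frac{\bar\theta_j^2+\sigma}{2v_j}\le\frac{32m}{nw^2}+2p\sigma.$$
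Also $L_\delta\preceq(1+\sigma)\tau^2G_\delta$, by (5.1) and regularity. Thus
$$\sum_{j\in\delta}v_j=\tau^2\big(m-\tau^2\operatorname{tr}(L_\delta^{-1}G_\delta)\big)\le\tau^2(w+n\sigma).$$
The inequality of arithmetic and geometric means, applied to the $e_j$ and then to the $v_j$, yields
$$\sum_{j\in\delta}e_j\ge rm\sqrt{m/w}\,e^{-\epsilon_w}.$$

*Double deletions.* For distinct $i,j\in\delta$, put $Y=(X_i,X_j)$. The precision matrix of $(\theta_i,\theta_j)$ is
$$\tau^{-2}I+Y'(L_\delta-\tau^2YY')^{-1}Y\preceq10p^3\tau^{-2}I.$$
This bounds their joint density, and gives $\mathbb E\,g(\theta_i)g(\theta_j)\le10p^3r^2$. The sum over all pairs is at most $5p^5r^2\le rp^{-2}$. By Bonferroni's inequality, after enlarging the constant in $\epsilon_w$,
$$1-K_G(\delta,\delta)\ge rm\sqrt{m/w}\,e^{-\epsilon_w}.\tag{5.11}$$

*Additions.* For $j\notin\delta$, the density of $\theta_j$ is proportional to $\varphi_\gamma\psi_j$. Bayes' formula gives $(1-g)\varphi_\gamma=\lambda g\varphi_{\tau^2}$. Since $R_j\preceq(\tau^2G_\delta)^{-1}$,
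$$\sup\psi_j=e^{y_j^2/(2\alpha_j)}\le e^{z'R_jz/2}\le e^{16},\qquad\int\varphi_\gamma\psi_j\ge e^{-\gamma\alpha_j/2}\ge e^{-1}.$$
Hence $e_j\le C\lambda r$, and $\sum_{j\notin\delta}e_j\le Cp^{-u}r$.

Dividing the three upper bounds by (5.11) proves the lemma. $\square$

**Step 3: the law at the end of the descent.** The joint law of the data and the chain is equivariant under permutations of $[p]\setminus\delta_\star$. We may therefore apply an independent uniform such permutation to $\delta_0$ without changing the law of $(|\delta_t|)$, and we do so.

Let $m_0=|\delta_0|$. Let $U_m$ be the law of a uniformly chosen $m$-element subset of this random $\delta_0$. It does not depend on the data.

For $|\delta|=m\in[n+k,m_0]$, let $\nu_m(\delta)$ be the probability, given the data, that all of the following occur:

- $d(\delta_0)\le p$;
- the first $m_0-m$ changes of model are single deletions, each made from a regular model;
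- these deletions lead to $\delta$.

The bounds of Lemma 9 telescope along each order of deletion, as in reverse iterative volume sampling [10]. For a given $\delta_0\supseteq\delta$ there are $(m_0-m)!$ orders, and $(m_0-m)!\prod_{i=m+1}^{m_0}i^{-1}=\binom{m_0}{m}^{-1}$. Since $\sum_{w\le p}\epsilon_w\le C$, on $\mathcal G$ we obtain
$$\nu_m(\delta)\le C\sqrt p\;U_m(\delta)\,d(\delta)^{-1/2}.\tag{5.12}$$

Take $c_0\le\varepsilon$. Under $U_{n+k}$, each element of $\delta_0\cap\delta_\star$ is removed with probability $1-(n+k)/m_0\ge\varepsilon/2$. Hoeffding's inequality for sampling without replacement gives
$$U_{n+k}(\mathsf{FN}<\varepsilon s/4)\le e^{-\varepsilon^2s/8}.$$

Let $\nu$ be the restriction of $\nu_{n+k}$ to the regular models with $\mathsf{FN}\ge\varepsilon s/4$. We check that $\mathbb E\,\nu(\Delta)\to1$. Apart from $\mathcal G^c$, mass can be lost in three ways.

- The event $d(\delta_0)>p$ has probability at most $1/p$.
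- By Lemma 9, a move other than a single deletion occurs from a regular model with total probability at most $C(p^{-u}+p^{-1})\log p$.
- The descent may reach a model that is not regular, or end with too few false negatives. By (5.12), (5.10) and the Cauchy–Schwarz inequality, summed over $m$, this has probability at most $Cp^{5/2}(e^{-ck}+e^{-\varepsilon^2s/8})^{1/2}$.

All three bounds tend to zero.

**Step 4: conclusion.** On $\mathcal G$, a regular model of size $n+k$ has $Q_\delta\le32$ and $\det(L_\delta/\tau^2)\le2\det G_\delta$. By (3.2),
$$M(\delta)\ge c\lambda^k\binom{n+k}{k}^{-1/2}d(\delta)^{-1/2}.$$
With (5.12), this gives $\nu(\delta)\le p^{Ck}U_{n+k}(\delta)M(\delta)$.

If $\delta_0=[p]$, then $U_{n+k}(\delta)=\binom p{n+k}^{-1}\le e^{-\Lambda}/N_0$ by (3.3).

In general, $U_{n+k}(\delta)$ depends on $\delta$ only through $\delta\cap\delta_\star$. For $i=\mathsf{FN}(\delta)\ge\varepsilon s/4$ we therefore have
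$$\frac1{U_{n+k}(\delta)}\ge\binom{p-s}{n+k-s+i}\ge\binom{p-s}{n-s+i}\ge N_0\Big(\frac{p-n-s}n\Big)^i\ge N_0e^{\varepsilon\Lambda/8}.$$
The last step uses $(p-n-s)/n\ge p/(2n)\ge\sqrt{p/n}$.

Apply Theorem 4 and the strong Markov property at the end of the descent. The $\nu$-probability of leaving $\mathcal R$ within $T$ further steps is at most $Te^{(Cc_0-1)\Lambda}$ if $\delta_0=[p]$, and at most $Te^{(Cc_0-\varepsilon/8)\Lambda}$ in general. Choose $c_0$ so that $Cc_0\le\varepsilon/80$. Both bounds then tend to zero for the stated values of $T$. Since $6k\le s$, with high probability $|\delta_t|\ge n-s$ for all $1\le t\le T$.

Return to the non-random $\delta_0$. By Markov's inequality, the conditional probability of this event given the data tends to one in probability. By Lemma 3, $\Pi(|\delta|\ge n-s)\to0$. Finally, $\delta_t$ is obtained from $\theta^{(t)}$ through the kernel $\Pi(\cdot\mid\theta)$. So $\mathsf{TV}(t)$ is at least the distance between the law of $\delta_t$ and $\Pi$, and this tends to one uniformly in $1\le t\le T$. $\square$

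### 5.5. Proof of Theorem 5, part 1

Let $\kappa=n\gamma/\sigma^2$, so that $\kappa\le n/p$. Let $\kappa_0\le\varepsilon$ be a small constant, chosen below.

We work on $\mathcal G$. Suppose that $\delta\supseteq\delta_\star$ and $s_{\min}(X_\delta)\ge\varepsilon\sqrt n/8$. For every $x\in\mathbb R^p$,
$$\frac{\varepsilon^2n}{64}\|x_\delta\|^2\le2\|Xx\|^2+18p\|x_{\delta^c}\|^2,\qquad\sigma^2x'V^{-1}x\ge\|Xx\|^2+p\|x_{\delta^c}\|^2.$$
These inequalities and the formula for $\bar\theta$ give
$$V\preceq\frac{C\sigma^2}nI,\qquad\bar\theta-\theta_\star=-VD_\delta^{-1}\theta_\star+\sigma^{-1}VX'\xi.\tag{5.13}$$
Since $V\preceq D_\delta$, the first term has squared norm at most $\|V\|\,\|\theta_\star\|^2/\tau^2\le C\sigma^2/n$. Given $X$, the second term is centered Gaussian with covariance $\sigma^{-2}VX'XV\preceq V$. Its squared norm is at most $\|V\|\,\|\xi\|^2$. In particular $\|\bar\theta-\theta_\star\|\le C\sigma$.

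**The case $\kappa\ge\kappa_0$.** By Lemma 10(i), (5.13) applies to $\delta_0$ with high probability. Gaussian tail bounds then give, with high probability,
$$\max_j(\theta^{(1)}_j-\theta_{\star j})^2\le\frac{C\sigma^2\log p}n\le\frac{C\gamma\log p}{\kappa_0}<\gamma\ell,$$
because $\ell\ge A\log p$ and $A$ is large. If the first iteration is ordinary, then $\delta_1=\delta_\star$.

**The case $\kappa<\kappa_0$.** Let $n_+=\lceil n\sqrt\kappa\rceil$ and
$$\mathcal S=\{\delta\supseteq\delta_\star:\ |\delta\setminus\delta_0|\le n_+\}.$$
Since $p/n\le1/\kappa$, for small $\kappa_0$ we have $n_+\le\varepsilon n/2$ and
$$\log\binom p{n_+}\le\log p+n\sqrt\kappa\log(e\kappa^{-3/2})\le\varepsilon^2n/200.$$
Apply Lemma 10(i), with $t=\varepsilon\sqrt n/8$, to all the matrices $X_{\delta_0\cup F}$ with $|F|=n_+$. With high probability, for every $\delta\in\mathcal S$ the singular values of $X_\delta$ lie in $[\varepsilon\sqrt n/8,\,3\sqrt n]$. So (5.13) holds throughout $\mathcal S$, with constants that do not depend on $\kappa_0$.

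*The chain keeps moving until it reaches $\delta_\star$.* Let $\delta\in\mathcal S$ and $F=\delta\setminus\delta_\star\ne\emptyset$. By (5.13), Lemma 10(iv) and a union bound over $F$, with high probability
$$\|\bar\theta_F\|^2\le C|F|\sigma^2(\log p)/n$$
for all such $\delta$. So some $j\in F$ has $\bar\theta_j^2\le C\sigma^2(\log p)/n$. Also $\sigma^2/(3n)\le v_j\le C\sigma^2/n$, and $g\ge1/2$ on $[-\sqrt\gamma,\sqrt\gamma]$. This variable is therefore deleted with probability at least
$$\sqrt\kappa\,p^{-C}\ge p^{-C_1},\tag{5.14}$$
where $C_1$ depends only on $(u,a,\varepsilon)$.

*The chain makes few moves.* Consider an ordinary iteration from $\delta\in\mathcal S$. A deleted variable has $\bar\theta_j^2\le C\ell\sigma^2/n=o(1)$, so it is not in $\delta_\star$. An added variable has $v_j\le\gamma$, and hence $\bar\theta_j^2\ge\gamma\ell/4$.

Let $F_-$ be the deleted set. Let $F_+$ be any subset of the added set such that $\delta\cup F_+\in\mathcal S$, and put $\delta'=(\delta\setminus F_-)\cup F_+$. Let $b=1/(13\kappa)\ge1$. Define $h$ to equal $-\bar\theta$ on $F_-$, $b\bar\theta$ on $F_+$ and zero elsewhere. Then
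$$\Phi_{\delta'}(\bar\theta+h)=Q_\delta+h'V^{-1}h-(\gamma^{-1}-\tau^{-2})(1+b)^2\|\bar\theta_{F_+}\|^2.$$
Using (5.2), $\|Xh\|^2\le9n\|h\|^2$ and $\tau^{-2}\le n/\sigma^2$, we get
$$Q_{\delta'}-Q_\delta\le\frac{10n}{\sigma^2}\|\bar\theta_{F_-}\|^2+\frac{13\kappa b^2-2b}\gamma\|\bar\theta_{F_+}\|^2\le C\ell|F_-|-\frac{\ell|F_+|}{52\kappa}.\tag{5.15}$$

Suppose that a run of ordinary iterations from $\delta_0$ makes at least $n_+$ additions in total. Stop at the first iteration at which this happens, and keep only enough of its additions to make the total exactly $n_+$. Up to that point there are at most $|\delta_0|+n_+\le n$ deletions. Summing (5.15) gives
$$0\le3n+C\ell n-\frac{\ell n_+}{52\kappa}.$$
Thus $\sqrt\kappa\le C\kappa$, which is false for small $\kappa_0$. Every run of ordinary iterations from $\delta_0$ therefore stays in $\mathcal S$ and changes the model fewer than $2n$ times.

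For large $A$, the first $\lceil p^{C_1+2}\rceil$ iterations are all ordinary with high probability. By (5.14), the expected time spent in $\mathcal S\setminus\{\delta_\star\}$ before the $2n$-th change of model is at most $2np^{C_1}$. By Markov's inequality, with high probability the chain hits $\delta_\star$ by time $\lceil p^{C_1+2}\rceil$.

**Conclusion.** Total variation does not increase under a Markov kernel. A chain started at $\delta_\star$ is therefore within $1-\Pi(\delta_\star)$ of stationarity at all times, and so are its draws of $\theta$. In both cases, the strong Markov property and Lemma 3 complete the proof. $\square$

### 5.6. Proof of Theorem 6

Call a model $\delta$ of size $n$ *typical* if $\mathsf{FN}(\delta)\ge1$ and $M(\delta)\ge p^{-2}$. Let $\delta$ be uniform among the models of size $n$, independently of the data. By (3.3), (5.4) and Lemma 10(ii)–(iii), with high probability
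$$\mathsf{FN}(\delta)\ge1,\qquad s_{\min}(X_\delta)\ge p^{-2},\qquad\det G_\delta\le p\,n!,\qquad z'G_\delta^{-1}z\le\tau^2\log p.$$
On $\mathcal G$, (3.2) and (5.1) then show that $\delta$ is typical.

Let $\bar\nu$ be the restriction of the uniform law to the typical models. By (3.3), $\bar\nu\le p^2e^{-\Lambda}N_0^{-1}M$. Since $\log p\le k$, neither chain makes long moves. By Theorem 4, the $\bar\nu$-probability of leaving $\mathcal R$ within $e^{(1-\varepsilon)\Lambda}$ steps is at most $e^{(Cc_0-\varepsilon)\Lambda}$. This tends to zero for small $c_0$, which proves the claim for the second chain.

For the first chain, integrating $\psi_j$ against the slab and against the spike gives
$$\frac{\Pi(\delta\cup j)}{\Pi(\delta\setminus j)}=\lambda\sqrt{\frac{1+\gamma\alpha_j}{1+\tau^2\alpha_j}}\exp\Big(\frac{(\tau^2-\gamma)y_j^2}{2(1+\tau^2\alpha_j)(1+\gamma\alpha_j)}\Big).$$
On $\mathcal G$, if $|y_j|\ge p^{-C}\sigma^{-2}$, then the logarithm of this ratio is at least
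$$p^{-C}\sigma^{-2}-C\log(1/\sigma)\ge3\log p.$$
Either version of Algorithm 2 then ends the update with $j$ in the model, with probability at least $1-p^{-3}$.

Let $j_1,j_2,\dots$ be the chosen indices, and let $\delta_t^\circ=\{j_1,\dots,j_t\}$, stopped when its size reaches $n$. This process is independent of the data, and its final value is uniform. With high probability it stops by time $p^2$, at a model that does not contain $\delta_\star$.

Condition on the indices, and apply Lemma 8 to the $n$ distinct models that precede the final one. It follows that with high probability $\delta_t=\delta_t^\circ$ up to the stopping time. Given the data, the law of the chain at that time, restricted to this event and to typical models, is dominated by $\bar\nu$. Its expected total mass tends to one. The bound above and the strong Markov property finish the proof. $\square$

## Appendix A. Some technical results

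**Lemma 10.** *Let $Y$ be an $N\times d$ matrix of independent standard normal variables, with $d\le\min(N,p)$ and $p\ge2$.*

*(i) With probability at least $1-2e^{-t^2/2}$, the singular values of $Y$ lie in $[\sqrt N-\sqrt d-t,\ \sqrt N+\sqrt d+t]$.*

*(ii) The determinant $\det(Y'Y)$ is distributed as a product of independent $\chi_i^2$ variables, $N-d<i\le N$. If $\zeta\sim\mathbf N(0,I_d)$ is independent of $Y$, then $\zeta'(Y'Y)^{-1}\zeta$ is distributed as a ratio $\chi^2_d/\chi^2_{N-d+1}$ of independent variables. Also $\mathbb E(1/\chi_i^2)=1/(i-2)$ for $i\ge3$.*

*(iii) $\mathbb P(s_{\min}(Y)\le t)\le p\,(t\sqrt p)^{N-d+1}$.*

*(iv) $\mathbb P(\chi_d^2\notin[d/2,2d])\le2e^{-cd}$ and $\mathbb P(\chi^2_d>10d\log p)\le p^{-2d}$.*

*(v) If $f$ is a polynomial of degree at most two in a standard Gaussian vector, then $\mathbb P\big(|f|<t(\mathbb Ef^2)^{1/2}\big)\le C\sqrt t$, with $C$ universal.*

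*Proof.* Part (i) is [9, Theorem II.13]. Part (ii) is classical [17, Section 3.2]. Part (iv) follows from Chernoff's bound, and part (v) is the Carbery–Wright inequality [4, Theorem 8].

For (iii) we use the usual distance argument [8]. Suppose that $\|Yx\|\le t$ for a unit vector $x$. Some $|x_i|$ is at least $p^{-1/2}$, so column $i$ lies within $t\sqrt p$ of the span of the other columns. That distance is the norm of a standard Gaussian vector of dimension $N-d+1$. Each of its coordinates lies in $[-t\sqrt p,t\sqrt p]$ with probability at most $t\sqrt p$. A union bound over $i$ gives the claim. $\square$
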